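# Submodularity without Convexity: Nonregular greedy fans and Casagrande's question on toric varieties

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns the equivalence between submodularity and the optimality of dual greedy algorithms. Hirai proved this equivalence for regular greedy fans and asked whether regularity is needed. Casagrande asked the parallel question of whether primitive relations generate the Mori cone of every smooth complete toric variety, and Cox and von Renesse conjectured that they do. We answer both questions in the negative. For every $k\ge2$ we construct a greedy fan whose minimal nonmembers are all pairs, together with a nonconvex piecewise linear function on it which is linear on the cone spanned by any $k$ vertices. This gives a smooth complete toric variety with a birational morphism to a projective space which contracts every primitive relation. Thus primitive relations need not even span the space of curve classes. The examples have very large dimension. They come from partitions of Boolean lattices into intervals, which we build with the help of a hat guessing strategy.

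Keywords: submodularity, greedy algorithms, nonregular triangulations, primitive collections, Mori cone

## 1 Introduction

Let $V$ be a finite set, $\mathcal A$ a family of nonempty subsets of $V$, and $f:\mathcal A\to\mathbf R$. Writing $\chi_A$ for the characteristic vector of $A$, we study the linear program

$$
\mathrm D_{(\mathcal A,f,w)}:\qquad \min.\ \sum_{A\in\mathcal A}\lambda(A)f(A)\qquad \text{s.t.}\ \sum_{A\in\mathcal A}\lambda(A)\chi_A=w,\quad \lambda\ge0 \tag{1.1}
$$

for nonnegative vectors $w$. When $\mathcal A$ consists of all nonempty sets, a greedy algorithm solves (1.1) for every $w$ exactly when $f$ is submodular [8], [16]. Inequalities of a similar kind underlie the dual greedy algorithms of Faigle and Kern [9], Frank [10], and Kashiwabara and Okamoto [15]; see also [12].

Hirai [14] gave these results a common form. The supports of the greedy solutions form a unimodular triangulation $\Delta$ of the nonnegative orthant, called a *greedy fan*. Each minimal nonmember of $\Delta$ yields one *$\Delta$-submodularity inequality*. If $\Delta$ is regular, these inequalities characterize the functions for which the algorithm is optimal, that is, the functions whose interpolation on $\Delta$ is convex [14, Theorem 2.5]. Whether this remains true for nonregular greedy fans was left open [14, Remark 2.13].

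The same problem arose in toric geometry, where minimal nonmembers are called *primitive collections*. Batyrev [2] showed that their relations generate the Mori cone of a smooth projective toric variety. Casagrande [6, remark after Proposition 1.6] asked whether this holds for all smooth complete toric varieties, and proved it for those which become projective after one smooth equivariant blow-up. Cox and von Renesse [7] proved the criterion for quasi-projective fans with full-dimensional convex support. They conjectured, crediting Casagrande, that for simplicial fans quasi-projectivity can be dropped [7, Conjecture 4.2].

Two related consequences of regularity are known to fail without it. A smooth complete fan may have no primitive collection with sum zero, as observed by Fu and Hwang [11]. A polytope with a flag unimodular triangulation may have a toric ideal which is not generated by quadrics, as shown recently by Morales [17]. Neither statement decides the questions above.

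We settle both questions by the following result (Theorem 4.1). A fan is *flag* if all its minimal nonmembers are pairs, as is the case for ordinary submodularity.

> For every $k\ge2$ there are a flag greedy fan $\Delta$ and a function $f$ whose interpolation on $\Delta$ is linear on the cone spanned by any $k$ vertices, but is not convex.

For a regular flag fan, convexity can be tested on two vertices at a time. Without regularity, no fixed number of vertices suffices. In toric terms, we obtain a smooth complete toric variety with a nef and big divisor which has degree zero on every primitive relation (Theorem 4.4). Smoothness is the source of the difficulty, since a singular fan can violate the criterion for an elementary reason (Remark 4.5). Our examples are enormous, and we do not determine the least dimension in which one exists.

In Section 2, we recall greedy fans and reduce the problem to partitioning a Boolean lattice into intervals. The tops of any $k$ intervals must meet, and a natural digraph on the intervals must have no directed triangle. Section 3, the main part of the paper, constructs such partitions by induction on $k$. In Section 4, we draw the consequences for dual greedy algorithms and toric varieties. We also give a small regular greedy fan which is not acyclic, answering [14, Problem 3.8].

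## 2 Greedy Fans by Interval Partitions

We write $\mathbf R_+$ for the nonnegative reals, $\#X$ for the cardinality of $X$, and $X\triangle X'$ for the symmetric difference. For sets $S\subseteq T$, the *interval* $[S,T]$ is $\{X\mid S\subseteq X\subseteq T\}$.

### 2.1 Greedy Fans and Δ-Submodularity

Let $\Delta$ be a simplicial subdivision of $\mathbf R^V_+$ whose rays are $\mathbf R_+\chi_A$ $(A\in\mathcal A)$. We call the sets $A\in\mathcal A$ *vertices*. A subfamily of $\mathcal A$ is a *member* if it is the vertex set of a cone of $\Delta$. Let $\Delta^X$ be the restriction of $\Delta$ to $\mathbf R_+^X$. The fan $\Delta$ is *greedy* if, for every nonempty $X\subseteq V$, some vertex lies in all maximal cones of $\Delta^X$ [14, Proposition 2.4]. Such a vertex is a *center* of $X$. By [14, Proposition 2.17], a center $A$ of $X$ is also a center of every $X'$ with $A\subseteq X'\subseteq X$, and distinct centers of $X$ are disjoint. The fan is *regular* if it is the normal fan of a polyhedron.

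The dual greedy algorithm starts from $\lambda=0$ and repeats the following step until $w=0$:

> Take a center $A$ of $\operatorname{supp}w$, and put $\lambda(A)\leftarrow\min_{e\in A}w(e)$ and $w\leftarrow w-\lambda(A)\chi_A$.

Its output $\lambda^w$ is the unique feasible solution of (1.1) whose support is a member [14, Subsection 2.1]. Put

$$
\hat f(w)=\sum_{A\in\mathcal A}\lambda^w(A)f(A).
$$

The algorithm is optimal for all $w$ if and only if $\hat f$ is convex. Indeed, the optimal value of (1.1) is convex in $w$, and a convex $\hat f$ is subadditive. The function $f$ is *$\Delta$-submodular* if

$$
\sum_{A\in\mathcal F}f(A)\ \ge\ \hat f\Big(\sum_{A\in\mathcal F}\chi_A\Big) \tag{2.1}
$$

holds for every minimal nonmember $\mathcal F$.

For comparison with the main result, we record a larger system which works for every greedy fan. Call $\mathcal F\subseteq\mathcal A$ *critical* if it is an inclusion-minimal cover of some center $A\notin\mathcal F$ of $\bigcup\mathcal F$.

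Every minimal nonmember $\mathcal F$ is critical. Indeed, let $A$ be a center of $\bigcup\mathcal F$. Adding $A$ to a member of $\Delta^{\bigcup\mathcal F}$ gives a member, so $A\notin\mathcal F$. Any subfamily of $\mathcal F$ covering $A$ is a nonmember, since the greedy output for its sum uses $A$.

**Proposition 2.1.** *For any greedy fan, the dual greedy algorithm solves (1.1) for all $w\ge0$ if and only if (2.1) holds for every critical family.*

*Proof.* Necessity is clear. For sufficiency we use induction on $\#\operatorname{supp}w$. Let $A$ be a center of $\operatorname{supp}w$ and $\mu=\min_{e\in A}w(e)$. The feasible region is nonempty and compact, so there is an optimal $\lambda$ with $\lambda(A)$ maximum.

Suppose $\lambda(A)<\mu$. Then $\operatorname{supp}\lambda\setminus\{A\}$ contains a minimal cover $\mathcal F$ of $A$, and $\mathcal F$ is critical. Decrease $\lambda$ by a small $\epsilon>0$ on $\mathcal F$, and add $\epsilon$ times the greedy output for $\sum_{B\in\mathcal F}\chi_B$. By (2.1) the result is optimal, and its value at $A$ is larger, a contradiction. Thus $\lambda(A)=\mu$, and we apply induction to $w-\mu\chi_A$. $\square$

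### 2.2 Interval Partitions

An *interval partition* on a nonempty finite set $V$ is a partition of $2^V\setminus\{\emptyset\}$ into intervals. Such partitions appear in the study of Stanley depth [3], and their connection with choice functions is familiar from violator spaces [4].

For an interval $I$ we write $I=[S_I,T_I]$. We call $S_I$ its *bottom* and $T_I$ its *top*, and the elements of $T_I\setminus S_I$ *free* in $I$. Define

$$
I\to J\quad\overset{\rm def}{\Longleftrightarrow}\quad S_I\subseteq T_J.
$$

Within one partition we have

$$
I\to J\to I\ \Longrightarrow\ I=J, \tag{2.2}
$$

since $S_I\cup S_J$ then belongs to both intervals. The partition is *triangle-free* if $I\to J\to K\to I$ implies $I=J=K$. It is *$(k,s)$-intersecting* if any $k$ tops, not necessarily distinct, have at least $s$ common elements.

**Example 2.2.** On the cyclic group $\mathbf Z_m$ with $m\ge3$, take the intervals $[\{i\},\{i,i+1\}]$, and let each remaining nonempty set be an interval by itself. For $m=3$ this partition is $(2,1)$-intersecting but has a triangle. For $m=4$ it is $(1,2)$-intersecting and triangle-free. Indeed, the four nontrivial intervals form a directed 4-cycle, and an arrow from a trivial interval $\{X\}$ can only go to a trivial interval $\{X'\}$ with $X\subseteq X'$.

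**Proposition 2.3.** *Suppose that $V$ has a triangle-free $(k,k+1)$-intersecting interval partition. Then there is a flag unimodular greedy fan of $\mathbf R^V_+$ such that $V$ is a vertex of every maximal cone and no $k$ vertices other than $V$ cover $V$.*

*Proof.* We first make $\{V\}$ an interval. Let $[S,V]$ be the interval containing $V$, with $V\setminus S=\{r_1,\dots,r_m\}$. Replace it by

$$
I_t=[S\cup\{r_1,\dots,r_{t-1}\},\ V\setminus\{r_t\}]\quad(1\le t\le m),\qquad I_{m+1}=\{V\}.
$$

A closed walk of length three in the new partition induces one in the old partition, so it stays within one old interval. Since $I_t\to I_{t'}$ implies $t\le t'$, the new partition is triangle-free. Each new top is an old top with at most one element removed, so the new partition is $(k,1)$-intersecting.

Put $c(V)=V$. For $\emptyset\ne X\subsetneq V$, put $c(X)=V\setminus T_I$, where $I$ is the interval containing $V\setminus X$. Then $\emptyset\ne c(X)\subseteq X$. Let $\mathcal A$ be the image of $c$. Each fiber $c^{-1}(A)$ is an interval $[A,\bar A]$. Here $\bar V=V$, and $\bar A=V\setminus S_I$ if $A=V\setminus T_I$.

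Call a sequence $A_1,\dots,A_m$ of distinct sets of $\mathcal A$ a *chain* if $A_j\subseteq\bar A_i$ whenever $i<j$. In a chain we have

$$
c(A_i\cup\dots\cup A_m)=A_i\qquad(1\le i\le m).
$$

Hence $A_i$ has an element lying in no later set. The vectors $\chi_{A_i}$ therefore have a unit triangular submatrix, and extend to a basis of $\mathbf Z^V$.

Run the greedy procedure with the choice $A=c(\operatorname{supp}w)$. If $w$ is a positive combination of a chain, the procedure recovers that chain and its coefficients. For any $w\ge0$ the chosen sets form a chain, since all sets chosen after $A$ lie in the current support, which is contained in $\bar A$. Thus every $w\ge0$ is a positive combination of exactly one chain. As subsequences of chains are chains, their cones form a unimodular subdivision $\Delta$ of $\mathbf R^V_+$.

The set $c(X)$ can be put in front of any chain of subsets of $X$ which does not already use it. So $\Delta$ is greedy, and $c(X)$ is a center of $X$.

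For vertices $A=V\setminus T_I$ and $B=V\setminus T_J$, the condition $B\subseteq\bar A$ means $I\to J$. A family of pairwise adjacent vertices other than $V$ therefore induces a tournament with no directed triangle. Such a tournament is transitive, so the family is a chain, and $V$ can be added to it. Hence $\Delta$ is flag.

Finally, the vertices other than $V$ are complements of tops, so no $k$ of them cover $V$. $\square$

## 3 Intersecting Triangle-Free Partitions

This section is devoted to the following theorem.

**Theorem 3.1.** *For all positive integers $k$ and $s$, some finite set has a triangle-free $(k,s)$-intersecting interval partition.*

The passage from $k-1$ to $k$ has two stages:

- We raise the order of intersection, allowing triangles to appear (Subsection 3.3).
- We remove the triangles while keeping the intersections (Subsection 3.4).

Both stages use the tools of Subsections 3.1 and 3.2. For a subset $X$ of a product $W\times U$, we write $X_w=\{u\mid (w,u)\in X\}$ and call it the *block* $w$ of $X$.

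### 3.1 Substitution

Let $\mathcal O$ and $\mathcal P$ be interval partitions on $W$ and $U$. For $[S,T]\in\mathcal O$ and $I_w\in\mathcal P$ $(w\in S)$, consider the interval

$$
\{X\subseteq W\times U\mid X_w\in I_w\ (w\in S),\ \ X_w=\emptyset\ (w\notin T)\}.
$$

These intervals form an interval partition $\mathcal O\circ\mathcal P$ on $W\times U$. The interval containing $X$ is found by first locating $\{w\mid X_w\ne\emptyset\}$ in $\mathcal O$.

**Lemma 3.2.** *If $\mathcal O$ and $\mathcal P$ are triangle-free, then so is $\mathcal O\circ\mathcal P$. If they are $(k,s)$- and $(k,s')$-intersecting, then $\mathcal O\circ\mathcal P$ is $(k,ss')$-intersecting.*

*Proof.* An arrow in $\mathcal O\circ\mathcal P$ induces an arrow in $\mathcal O$. So the intervals on a closed walk of length three have the same $[S,T]$. For each $w\in S$, their intervals $I_w$ form a closed walk in $\mathcal P$, and hence coincide.

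For the second assertion, observe that for $w\in T$ the block $w$ of the top is either $U$ or a top of $\mathcal P$. $\square$

In particular, it suffices to prove Theorem 3.1 for $s=2$.

### 3.2 A Hat Guessing Strategy

For a map $L:U\to2^U$, a *closed $g$-walk* is a sequence $u^1,\dots,u^g$ of elements, not necessarily distinct, with $u^{t+1}\in L(u^t)$ for all $t$ modulo $g$.

The next lemma expresses the known fact that the hat guessing game can be won, with any number of colors, on a large blow-up of a directed cycle [1], [13]. We include a short proof, which iterates the strategy of [5] for complete bipartite graphs.

**Lemma 3.3.** *Let $Q$ be a set of $q\ge2$ elements and let $g\ge2$. There are a nonempty finite set $H$ and a map $L:Q^H\to2^{Q^H}$ with no closed $g$-walk, such that each $L(v)$ is defined by forbidding one value in each coordinate.*

*Proof.* Let $H_1$ be a set of $(q-1)^{g-1}$ elements. For $1\le t<g$, let $H_{t+1}$ be the set of all maps $Q^{H_t}\to Q$. Say that $b\in Q^{H_{t+1}}$ *avoids* $a\in Q^{H_t}$ if $b(\psi)\ne\psi(a)$ for all $\psi\in H_{t+1}$. Any $q$ distinct elements of $Q^{H_t}$ are mapped onto $Q$ by some $\psi$. Hence each $b$ avoids at most $q-1$ elements.

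Fix $a_g\in Q^{H_g}$. At most $(q-1)^{g-1}$ elements $a_1$ begin a sequence $a_1,\dots,a_g$ in which each term avoids the preceding one. Using a different coordinate for each such $a_1$, choose $\theta(a_g)\in Q^{H_1}$ which agrees with each of them in some coordinate.

Let $H$ be the disjoint union of the $H_t$, and write $v=(v_1,\dots,v_g)$ for $v\in Q^H$. Let $L(v)$ consist of those $u$ for which $u_{t+1}$ avoids $v_t$ $(1\le t<g)$ and $u_1$ differs from $\theta(v_g)$ in every coordinate. This forbids one value in each coordinate.

On a closed $g$-walk, each term of $u^1_1,u^2_2,\dots,u^g_g$ avoids the preceding one. So $u^1_1$ agrees somewhere with $\theta(u^g_g)$, contradicting $u^1\in L(u^g)$. $\square$

**Lemma 3.4.** *Suppose that a triangle-free $(j,2)$-intersecting interval partition exists, where $j\ge1$. For any $r\ge1$ and $g\ge2$, there are a triangle-free interval partition $\mathcal P$ on a set $U$ and a map $L:U\to2^U$ with the following properties.*

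(L1) *$L$ has no closed $g$-walk.*

(L2) *Any collection of at most $j$ tops of $\mathcal P$ and at most $r$ sets of the form $L(u)$ has at least two common elements.*

*Proof.* By Lemma 3.2 there is a triangle-free $(j,r+2)$-intersecting partition $\mathcal Q$ on a set $Q$. Take $H=\{1,\dots,h\}$ and $L$ from Lemma 3.3. Let $U=Q^h$, and let $\mathcal P=\mathcal Q\circ(\mathcal Q\circ\cdots)$ have $h$ factors. It is triangle-free by Lemma 3.2.

For (L2), it suffices to show the following. If $F_1,\dots,F_h\subseteq Q$ have at most $r$ elements each, then any $j$ tops have two common elements $u$ with $u_i\notin F_i$ for all $i$.

The corresponding $j$ tops of the outermost factor $\mathcal Q$ have two common elements outside $F_1$. This settles $h=1$. For $h>1$, in the block of such an element each given top contains a top of the partition with $h-1$ factors, and induction applies. $\square$

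For a triple $(U,\mathcal P,L)$ as in Lemma 3.4 we use the following notation. Fix one element in the bottom of each interval of $\mathcal P$. For nonempty $X\subseteq U$, let $I(X)$ be the interval containing $X$, let $u(X)$ be its fixed element, and put

$$
\ell(X)=L(u(X)).
$$

Thus $u(X)\in X$, and $u(X)$ and $\ell(X)$ depend only on $I(X)$. We also put $I(\emptyset)=\{\emptyset\}$ and $\ell(\emptyset)=U$.

### 3.3 Raising the Order of Intersection

**Proposition 3.5.** *Let $k\ge2$, and suppose that a triangle-free $(k-1,2)$-intersecting interval partition exists. Then there are an interval partition $\mathcal O$ on a set $W$ and a two-element set $\Gamma\subseteq W$ with the following properties.*

(O1) *For any $k$ intervals of $\mathcal O$, either all their tops contain $\Gamma$, or their tops have a common element outside $\Gamma$ which is free in at least one of them.*

(O2) *If $I_1\to I_2\to I_3\to I_1$ for distinct intervals of $\mathcal O$, then $S_{I_1}\setminus T_{I_3}\not\subseteq\Gamma$.*

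Take $(U,\mathcal P,L)$ from Lemma 3.4 with $j=k-1$, $r=5k$ and $g=2$. Put

$$
M=\{0,p_1,q_1,p_2,q_2\},\qquad G_i=\{p_i,q_i\},\qquad \Gamma=\{y_1,y_2\},
$$

and let $W$ be the disjoint union of $M\times U$ and $\Gamma$. We first work in $M\times U$.

For $D\subseteq M\times U$ and nonempty $C\subseteq M$, put $\ell_C(D)=\bigcap_{j\in C}\ell(D_j)$ and

$$
[D]_C=\{D'\mid D'_j\in I(D_j)\ (j\in C),\ \ D'_j\triangle D_j\subseteq\ell_C(D)\ (j\in M)\}. \tag{3.1}
$$

This is an interval containing $D$. The following facts are immediate from (3.1).

(B1) If $D'\in[D]_C$, then $[D']_C=[D]_C$. If $C\subseteq C'$, then $[D]_{C'}\subseteq[D]_C$.

(B2) In a block $j\notin C$, all elements of $\ell_C(D)$ are free in $[D]_C$.

(B3) A block $j\in C$ is either empty in all sets of $[D]_C$ or nonempty in all of them. In the latter case, the block $j$ of the top contains $T_{I(D_j)}\cap\ell_C(D)$.

Say that $D$ *meets* $G\subseteq M$ if $D_j\neq\emptyset$ for some $j\in G$. A nonempty $B\subseteq G$ is *leading* for $D$ in $G$ if

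$$
D_i\ne\emptyset\quad(i\in B),\qquad D_j\subseteq\ell(D_i)\quad(i\in B,\ j\in G\setminus B).
$$

**Lemma 3.6.** *If $D$ meets $G$, then there is a unique smallest leading set $B=B_G(D)$. Every $D'\in[D]_B$ meets $G$ and satisfies $B_G(D')=B$.*

*Proof.* The set of all nonempty blocks in $G$ is leading. Suppose that $B$ and $B'$ are leading, with $i\in B\setminus B'$ and $j\in B'\setminus B$. Then

$$
u(D_j)\in D_j\subseteq L(u(D_i)),\qquad u(D_i)\in D_i\subseteq L(u(D_j)),
$$

contrary to (L1). So the leading sets are linearly ordered by inclusion, and there is a smallest one.

Now let $B=B_G(D)$ and $D'\in[D]_B$. For $i\in B$ we have $D'_i\neq\emptyset$, $\ell(D'_i)=\ell(D_i)$, and $D'_j\triangle D_j\subseteq\ell(D_i)$ for all $j$. Hence a subset of $B$ is leading for $D'$ exactly when it is leading for $D$. The second assertion follows. $\square$

By Lemma 3.6 and (B1), the intervals $[D]_{B_M(D)}$ form an interval partition $\mathcal B$ on $M\times U$.

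We now define $\mathcal O$. Write a nonempty subset of $W$ as $(D,E)$, where $D\subseteq M\times U$ and $E\subseteq\Gamma$. Call it *special* if there is $i$ such that $y_i\in E$ and $D$ does not meet $G_i$. To a special set we assign the interval

$$
\{(D',E)\mid D'_j=D_j\ (j\ne0)\}. \tag{3.2}
$$

Call the other nonempty sets *ordinary*. An ordinary set has $D\ne\emptyset$. For such a set put $B=B_M(D)$ and $C=B\cup C_1\cup C_2$, where

$$
C_i=\begin{cases}
\emptyset&\text{if } B\cap G_i\ne\emptyset,\\
B_{G_i}(D)&\text{if } B\cap G_i=\emptyset,\ y_i\in E,\\
\{q_i\}&\text{if } B\cap G_i=\emptyset,\ y_i\notin E.
\end{cases} \tag{3.3}
$$

To it we assign the interval

$$
\big\{(D',E')\ \big|\ D'\in[D]_C,\ \ E'\triangle E\subseteq\{y_i\mid G_i\subseteq B\}\big\}. \tag{3.4}
$$

*Proof of Proposition 3.5.* We prove three claims.

(Claim 1). The intervals (3.2) and (3.4) form an interval partition $\mathcal O$ on $W$.

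Each nonempty set lies in the interval assigned to it. So it suffices to show that every set in that interval is assigned the same interval. This is clear for (3.2).

Let $(D',E')$ belong to (3.4). By (B1) and Lemma 3.6, $B_M(D')=B$. If $B\cap G_i\ne\emptyset$, then $D'$ meets $G_i$. If $B\cap G_i=\emptyset$, then $E'$ and $E$ agree at $y_i$. If moreover $y_i\in E$, then $D'\in[D]_{C_i}$, so $D'$ meets $G_i$ and $B_{G_i}(D')=C_i$. Therefore $(D',E')$ is ordinary and has the same $B$ and $C$. By (B1) it is assigned the same interval.

We may thus speak of special and ordinary intervals, and of the sets $B$ and $C$ of an ordinary interval.

(Claim 2). $\mathcal O$ satisfies (O1).

Call an interval *thick* at $j\in M$ if the block $j$ of its top contains an intersection of at most one top of $\mathcal P$ and at most five sets $L(u)$. Call it *open* at $j$ if its free elements in block $j$ include an intersection of at most five sets $L(u)$. If $k$ intervals are all thick at $j$ and one of them is open at $j$, then (L2) gives the second alternative of (O1).

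A special interval is thick and open at $0$. By (B2) and (B3), an ordinary interval is open at every $j\notin C$, and it is thick at $0$, $p_1$ and $p_2$. It is also thick at $q_i$ unless the third case of (3.3) applies, and in that case $p_i\notin C$.

Take any $k$ intervals. If one is special, use block $0$. So assume that all are ordinary. If one has $j\notin C$ for some $j\in\{0,p_1,p_2\}$, use block $j$. Otherwise the third case of (3.3) occurs for none of them, so all are thick at every block. If one has $q_i\notin C$, use block $q_i$.

In the remaining case, all $k$ intervals have $C=M$. By (3.3), for each $i$ either $G_i\subseteq B$ or $y_i\in E$. So all their tops contain $\Gamma$.

(Claim 3). $\mathcal O$ satisfies (O2).

Let $I_1\to I_2\to I_3\to I_1$ be distinct, with $I_t=[S_t,T_t]$, and suppose that $R=S_1\setminus T_3\subseteq\Gamma$. By (2.2), $R\ne\emptyset$. Put

$$
I_t^\circ=[S_t\setminus\Gamma,\ T_t\setminus\Gamma],\qquad D=(S_1\cup S_3)\setminus\Gamma .
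$$

Since $S_3\subseteq T_1$ and $S_1\setminus\Gamma\subseteq T_3$, we have $D\in I_1^\circ\cap I_3^\circ$.

Let $y_i\in R$. From $S_1\subseteq T_2$ and $S_2\subseteq T_3$ we see that $y_i$ is free in $I_2$. Hence

$$
I_2\text{ is ordinary, and its set }B\text{ contains }G_i. \tag{3.5}
$$

In particular, the block $q_i$ is nonempty in $S_2$, and therefore in $T_3$. We deduce that

$$
D\text{ meets }G_i\text{ whenever }y_i\in R. \tag{3.6}
$$

Indeed, if $I_3$ is special, then block $q_i$ is constant on $I_3$. If $I_3$ is ordinary and its set $B$ intersects $G_i$, then (3.6) is immediate. Otherwise the third case of (3.3) applies to $I_3$, since $y_i\notin T_3$, and (B3) gives $D_{q_i}\ne\emptyset$.

Suppose that $I_1$ or $I_3$ is special. Then there is $j\in\{1,2\}$ such that $y_j\in S_1\cup S_3$ and $D$ does not meet $G_j$. By (3.6), $y_j\notin R$, so $y_j\in T_1\cap T_3$. Thus each of $I_1$ and $I_3$ contains a set $(D,E)$ with $y_j\in E$, and both are special. It follows that $y_j\in S_1$ and that $T_3\setminus\Gamma$ does not meet $G_j$. Since $S_1\subseteq T_2$ and $S_2\subseteq T_3$, the set $S_2\cup\{y_j\}$ is a special set in $I_2$. This contradicts (3.5).

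So all three intervals are ordinary, and each $I_t^\circ$ lies in an interval $K_t$ of $\mathcal B$. We have $K_1\to K_2\to K_3$, and $K_1=K_3$ because both contain $D$. By (2.2), $K_2=K_3$. Hence $I_2$ and $I_3$ have the same set $B$. For $y_i\in R$, (3.4) and (3.5) now show that $y_i$ is free in $I_3$, contradicting $y_i\notin T_3$. $\square$

### 3.4 Removing the Triangles

*Proof of Theorem 3.1.* By Lemma 3.2 we may take $s=2$. We use induction on $k$. The case $k=1$ is Example 2.2 with $m=4$.

Let $k\ge2$, and take $\mathcal O$, $W$ and $\Gamma$ from Proposition 3.5. Take a new triple $(U,\mathcal P,L)$ from Lemma 3.4 with $j=k-1$, $r=k\cdot\#W$ and $g=3$. From now on, $I(\cdot)$, $u(\cdot)$ and $\ell(\cdot)$ refer to this triple. Put $W^\circ=W\setminus\Gamma$, and let $V$ be the disjoint union of $W^\circ\times U$ and $\Gamma$.

The *shadow* of $X\subseteq V$ is $\{w\in W^\circ\mid X_w\neq\emptyset\}\cup(X\cap\Gamma)$. For nonempty $X$, let $O=[S,T]\in\mathcal O$ contain its shadow, and put

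$$
\Lambda=\bigcap_{w\in S\setminus\Gamma}\ell(X_w),
$$

where an empty intersection means $U$. Assign to $X$ the interval $J$ of all $X'\subseteq V$ satisfying

$$
\begin{array}{ll}
X'_w\in I(X_w)&(w\in W^\circ\cap S),\\
X'_w\triangle X_w\subseteq\Lambda&(w\in W^\circ\cap(T\setminus S)),\\
X'_w=\emptyset&(w\in W^\circ\setminus T),\\
S\cap\Gamma\subseteq X'\cap\Gamma\subseteq T\cap\Gamma.&
\end{array} \tag{3.7}
$$

Every $X'\in J$ has its shadow in $O$ and gives the same $\Lambda$, so it is assigned the same interval. Hence these intervals form an interval partition on $V$.

We show that it is $(k,2)$-intersecting. Take $k$ intervals, and apply (O1) to their intervals $O$. If the tops of the latter all contain $\Gamma$, then so do the $k$ given tops. Otherwise some $w\in W^\circ$ lies in all the sets $T$ and outside at least one of the sets $S$. In block $w$, at most $k-1$ of the given tops are tops of $\mathcal P$ arising from the first line of (3.7). Each of the others contains an intersection of at most $\#W$ sets $L(u)$. By (L2) they have two common elements.

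It remains to show that the partition is triangle-free. Let $J_1\to J_2\to J_3\to J_1$, with associated data $O_t$ and $\Lambda_t$, where indices are taken modulo 3. Taking shadows gives $O_1\to O_2\to O_3\to O_1$. By (2.2), the $O_t$ are all equal or all distinct.

Suppose that they are all equal to $[S,T]$. For $w\in W^\circ\cap S$, the three intervals in block $w$ form a closed walk in $\mathcal P$, so they coincide. Hence the $\Lambda_t$ have a common value $\Lambda$. For $w\in W^\circ\cap(T\setminus S)$, the block $w$ of $J_t$ ranges over an interval $[Z_t,Z_t\cup\Lambda]$ with $Z_t\cap\Lambda=\emptyset$. The arrows give $Z_1\subseteq Z_2\subseteq Z_3\subseteq Z_1$. Therefore $J_1=J_2=J_3$.

Suppose that the $O_t$ are distinct. Applying (O2) to each rotation of the triangle, choose

$$
w_t\in W^\circ\cap(S_{O_t}\setminus T_{O_{t+2}})\qquad(t=1,2,3).
$$

Let $u_t=u(X_{w_t})$ for $X\in J_t$. This does not depend on $X$, and $(w_t,u_t)$ lies in the bottom of $J_t$.

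Since $S_{O_t}\subseteq T_{O_{t+1}}$ and $S_{O_{t+1}}\subseteq T_{O_{t+2}}$, the element $w_t$ is free in $O_{t+1}$. The block $w_t$ is empty in the top of $J_{t+2}$, and hence in the bottom of $J_{t+1}$. By (3.7), the block $w_t$ of the top of $J_{t+1}$ is therefore exactly $\Lambda_{t+1}$. Now $J_t\to J_{t+1}$ gives

$$
u_t\in\Lambda_{t+1}\subseteq L(u_{t+1})\qquad(t=1,2,3).
$$

So $u_3,u_2,u_1$ is a closed 3-walk of $L$, contradicting (L1). $\square$

## 4 Submodularity without Convexity

### 4.1 Failure of the Dual Greedy Algorithm

Fix $k\ge2$. Let $\Delta$ be the flag greedy fan obtained from Proposition 2.3 and Theorem 3.1 with $s=k+1$, and let $\mathcal A$ be its vertex set.

**Theorem 4.1.** *Define $f:\mathcal A\to\mathbf R$ by $f(V)=1$ and $f(A)=0$ for $A\ne V$.*

(1) *If $\lambda\in\mathbf R^{\mathcal A}_+$ has at most $k$ nonzero entries, then*

$$
\hat f\Big(\sum_{A\in\mathcal A}\lambda(A)\chi_A\Big)=\sum_{A\in\mathcal A}\lambda(A)f(A).
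$$

*In particular, $f$ satisfies every $\Delta$-submodularity inequality with equality.*

(2) *For $w=\chi_V$, the dual greedy algorithm returns the value $1$, whereas the optimal value of (1.1) is $0$. In particular, $\hat f$ is not convex.*

*Proof.* If $\operatorname{supp}w=V$, the algorithm can choose $V$ first. Otherwise it never chooses $V$. Hence

$$
\hat f(w)=\lambda^w(V)=\min_{e\in V}w(e).
$$

In (1), the sets of $\operatorname{supp}\lambda$ other than $V$ leave some element uncovered. So the least coordinate of $\sum_A\lambda(A)\chi_A$ is $\lambda(V)$, as required. This includes all $\Delta$-submodularity inequalities, because $\Delta$ is flag and $k\ge2$.

For (2), we have $\hat f(\chi_V)=1$. All singletons are vertices and $\#V\ge2$, so $\chi_V=\sum_e\chi_{\{e\}}$ gives a feasible solution of value $0$. $\square$

Thus the regularity assumption in [14, Theorem 2.5] cannot be removed.

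**Remark 4.2.** By (1), Proposition 2.1 becomes false if one keeps only the critical families of size at most any fixed bound, even for flag fans.

**Remark 4.3.** For a regular greedy fan, the binomials corresponding to the $\Delta$-submodularity inequalities form a Gröbner base of the toric ideal [14, Theorem 2.14]. For our fan, none of these binomials contains the variable of the vertex $V$. So their exponent vectors do not even span the linear relations among the $\chi_A$. Morales's example [17] concerns generation of the ideal. It triangulates a lattice polytope, whereas our vectors do not lie on an affine hyperplane.

### 4.2 The Mori Cone of a Smooth Complete Toric Variety

We refer to [18] for toric varieties. Let $Y$ be the toric variety of a smooth complete fan, and let $D_v$ be the invariant prime divisor of a ray generator $v$. Numerical classes of 1-cycles correspond to relations $\sum_v a_vv=0$, where $a_v$ is the intersection number with $D_v$ [6, Proposition 1.3]. The *Mori cone* $\mathrm{NE}(Y)$ is generated by the classes of curves, and a divisor is *nef* if it is nonnegative on this cone.

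The sum of a primitive collection is a unique positive combination of the generators of a cone. Subtracting this combination from the sum gives the *primitive relation* of the collection. It belongs to $\mathrm{NE}(Y)$ [6, Lemma 1.4].

**Theorem 4.4.** *For every $k\ge2$ there are a smooth complete toric variety $Y$ and a birational toric morphism $\pi:Y\to\mathbf P^d$, for some $d$ depending on $k$, with the following properties. Here $H$ denotes the hyperplane class.*

(1) *Every primitive collection of $Y$ has two elements.*

(2) *If $\gamma\in\mathrm{NE}(Y)$ has positive intersection with at most $k$ invariant prime divisors, then $\pi^*H\cdot\gamma=0$.*

*Consequently, the primitive relations of $Y$ neither generate $\mathrm{NE}(Y)$ nor span the space of curve classes. The divisor $-\pi^*H$ has degree zero on all of them and is not nef.*

*Proof.* Let $\Delta$ be as in Subsection 4.1, and put $d=\#V-1$. Let $N=\mathbf Z^V/\mathbf Z\chi_V$, and let $v_A$ be the image of $\chi_A$ in $N$.

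Since $\lambda^w(V)=\min_e w(e)$, the cones of $\Delta$ without the vertex $V$ subdivide the boundary of $\mathbf R^V_+$. This boundary projects bijectively onto $N\otimes\mathbf R$, so their images form a complete fan $\Sigma$. It is smooth, because adding $V$ to any such cone gives a unimodular cone of $\Delta$. Its primitive collections are the minimal nonmembers of $\Delta$, which proves (1).

The proper faces of $\mathbf R_+^V$ project to the fan of $\mathbf P^d$, and $\Sigma$ refines this fan. This defines $Y$ and $\pi$. For $A\ne V$, the vector $v_A=\sum_{e\in A}v_{\{e\}}$ is the sum of the generators of a cone of $\mathbf P^d$. Pulling back the coordinate hyperplane of any $e\in V$, we obtain

$$
\pi^*H\ \sim\sum_{A\in\mathcal A\setminus\{V\}:\ e\in A}D_{v_A}. \tag{4.1}
$$

Let $\gamma$ be as in (2). The sets $A$ with $D_{v_A}\cdot\gamma>0$ leave some $e$ uncovered, and (4.1) for this $e$ gives $\pi^*H\cdot\gamma\le0$. Equality holds since $\pi^*H$ is nef.

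By (1), a primitive relation has at most two positive coefficients, so (2) applies to it. On the other hand, $\pi^*H$ has degree one on the strict transform of a line meeting the torus. The remaining assertions follow. $\square$

Theorem 4.4 answers Casagrande's question and disproves [7, Conjecture 4.2] within the class of smooth complete fans. Taking products with copies of $\mathbf P^1$ gives, in every sufficiently large dimension, a smooth complete flag fan whose primitive relations do not span.

**Remark 4.5.** Without smoothness, a classical nonregular fan already violates the criterion. Let $b_1,b_2,b_3$ be the standard basis of $\mathbf Z^3$, and put $a_i=b_i-(b_1+b_2+b_3)$. Take the fan over the boundary of the prism with these six vertices, with its quadrilaterals divided by the diagonals $a_{i+1}b_i$, indices modulo 3. The only primitive relations are $a_i+b_{i+1}=a_{i+1}+b_i$. The piecewise linear function with value $-1$ on all six generators satisfies the corresponding inequalities with equality, and is not convex. Here the cone of $a_1,a_2,a_3$ has index two.

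**Problem 4.6.** What is the least dimension of a smooth complete toric variety whose Mori cone is not generated by primitive relations?

### 4.3 A Regular Greedy Fan Which Is Not Acyclic

A greedy fan is *acyclic* if its vertices have a linear order extending inclusion in which the largest vertex contained in $X$ is always a center of $X$ [14, Subsection 3.1]. Acyclic greedy fans are regular, so the fans of Theorem 4.1 have no such order. The absence of such an order does not by itself cause the failure, as the following answer to [14, Problem 3.8] shows.

**Proposition 4.7.** *There is a regular greedy fan on five elements which is not acyclic.*

*Proof.* Let $V=\{1,\dots,5\}$. Let $\mathcal A$ consist of $V$, the singletons, and the sets $125$, $25$, $23$, $34$, $14$. For each $e$, list the nonsingleton sets avoiding $e$ as follows, and append the singletons in a fixed order.

| $e$ | list |
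|---|---|
| 1 | 25, 23, 34 |
| 2 | 34, 14 |
| 3 | 14, 125, 25 |
| 4 | 125, 25, 23 |
| 5 | 23, 34, 14 |

Any two lists order their common entries alike. For $\emptyset\neq X\subsetneq V$, let $c(X)$ be the first subset of $X$ in the list of any $e\notin X$, and put $c(V)=V$. Then $c(X)\subseteq X'\subseteq X$ implies $c(X')=c(X)$. By [14, Theorem 2.21], such a choice function defines a greedy fan in which $c(X)$ is a center of $X$.

Give $125,25,23,34,14$ the values $f=-6,-5,-4,-3,-2$. Put $f=0$ on singletons and $f(V)=-21$. Let $\mathcal F$ be a minimal nonmember and $A=c(\bigcup\mathcal F)$. By Subsection 2.1, $\mathcal F$ is a minimal cover of $A$. Since $f\le0$, the right side of (2.1) is at most $f(A)$. So (2.1) is strict if $A=V$ or if $\mathcal F$ consists of singletons. The only other candidates are

$$
\{1,25\},\quad\{1,23,5\},\quad\{23,5\},\quad\{2,34\},\quad\{3,14\},\quad\{4,125\}.
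$$

For these, the two sides of (2.1) are $(-5,-6)$, $(-4,-6)$, $(-4,-5)$, $(-3,-4)$, $(-2,-3)$ and $(-6,-7)$. Thus $f$ is strictly $\Delta$-submodular, which implies regularity [14, Corollary 2.6].

Suppose that the fan is acyclic. Let $(A,B)$ be any of $(14,125)$, $(125,23)$, $(23,34)$, $(34,14)$. Then $A$ meets $B$ and is a center of $A\cup B$. The largest vertex contained in $A\cup B$ is also a center, so it equals $A$ or is disjoint from $A$. In the latter case it would be a proper subset of $B$, which is impossible. Hence $14>125>23>34>14$, a contradiction. $\square$
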